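# Minimum Contamination and Mirror Symmetry: A Sharp Threshold at Three Runs per Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Lin (2014) showed that mirror symmetry frees the linear effects of a design from contamination of every even order. This symmetry underlies the standard constructions for screening quantitative factors. The minimum contamination criterion, however, puts the third order ahead of the fourth, and the cost of mirror symmetry at the third order has been unknown. We prove that for three-level orthogonal arrays with many factors there is a sharp threshold at three runs per factor. Below it, every array without second-order contamination is mirror-symmetric apart from a bounded number of runs. Immediately above it, the least third-order contamination drops to at most $57/64$ of the best mirror-symmetric value. For any number of levels, with $m$ factors and a budget of $n$ runs where $m\ll n\ll m^2$, the least third-order contamination is asymptotic to $m^4/(6n)$, and the best mirror-symmetric design has twice as much. The same conclusions hold for $\beta$-aberration. The threshold comes from a sharp inequality: in any three-level design with vanishing third moments, the runs without a mirror image have rank at most one third of their number.

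*MSC:* Primary 62K15, 62K05; secondary 05B15.

*Keywords:* alias matrix, difference matrix, foldover, mirror-symmetric design, orthogonal array.

## 1. Introduction

A screening experiment estimates linear effects from a model that omits higher-order terms. The bias caused by the omitted terms of order $k$ is measured by the *contamination* $\lambda_k$, the squared norm of the corresponding alias matrix. A *minimum contamination design* minimizes $\lambda_2,\lambda_3,\ldots$ in turn. Cheng and Ye (2004) proposed the related *minimum $\beta$-aberration criterion*. Tang and Xu (2014) connected the two criteria up to the strength of the design, and Yang and Lin (2014) showed that they can rank designs differently. These results explain how to compare given designs. They leave open how small the contamination can be, and what the best designs look like.

The usual way to obtain $\lambda_2=0$ is to make the design *mirror-symmetric*, that is, invariant under reversal of the levels of all factors. The permuted regular designs of Tang and Xu (2014) have this property, as do the optimized Williams-transformed designs of Wang and Xu (2022). So do the definitive screening designs of Jones and Nachtsheim (2011) and the large orthogonal minimally aliased response surface (OMARS) designs of Lejeune Herman and Goos (2026). Yet Yang and Lin (2014) found that the best design obtained from the array $L_{18}$ is mirror-symmetric for four and five factors, but not for three. This raises two questions. When does $\lambda_2=0$ force mirror symmetry? When it does not, how much is lost by imposing it?

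For two levels, the first question has a long history. Margolin (1969) showed that resolution IV designs with $n=2m$ runs and $m$ factors are foldovers. The same is true of regular resolution IV designs with $m>5n/16$ (see Chen and Cheng, 2006), and of all arrays of strength three with $m\ge n/3$ (Butler, 2007). These arguments use the fact that every squared column is constant, which fails when there is a middle level. We know of no corresponding threshold for three levels, and of no earlier determination of the asymptotically least $\lambda_3$ or $\beta_4$ for multilevel arrays with $n=o(m^2)$.

We answer both questions. Consider three-level orthogonal arrays with $\lambda_2=0$, with $m$ factors and at most $n$ runs. As $m\to\infty$, the least value of $\lambda_3$, in units of $m^4/(6n)$, behaves as follows.

| Limit $c$ of $n/m$ | Mirror-symmetric arrays | All arrays |
|---|---|---|
| $9/4<c<3$, or $2\le c<3$ with $n$ a power of 3 | $2$ | $2$ |
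| $3<c<\infty$ | $2$ | between $c/(c-1)$ and $57/32$ |
| $c=\infty$, with $n=o(m^2)$ | $2$ | $1$ |

The last row holds for every fixed number $s\ge3$ of levels. The first row rests on a rank inequality that needs no orthogonality, so it also constrains all OMARS designs (Núñez Ares and Goos, 2020). The second row rests on a construction of orthogonal arrays almost entirely from 12-run pieces that attain this inequality.

Section 2 fixes notation and expresses $\lambda_3$ through inner products of runs. Section 3 gives the rank inequality and its consequences. Section 4 compares optimal designs with mirror-symmetric ones, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Background and notation

A design $D$ is a list of $n$ runs $\mathbf x_i=(x_{i1},\ldots,x_{im})$, with repetitions allowed. Each factor has $s\ge3$ equally spaced levels centered at zero. For $s=3$ the levels are $-1,0,1$. The design is an $OA(n,s^m,2)$ if every two columns contain all $s^2$ pairs of levels equally often.

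Let $c_0=1,c_1,\ldots,c_{s-1}$ be the orthonormal polynomials for the uniform distribution on the levels. Put $z_j=c_1(x_j)$ and $C_{\mathbf t}(\mathbf x)=\prod_jc_{t_j}(x_j)$, and write $E_D$ for the average over the runs. For an orthogonal array, the $\beta$-wordlength pattern and the contaminations are
$$
\beta_k=\sum_{\|\mathbf t\|_1=k}(E_DC_{\mathbf t})^2,\qquad
\lambda_k=\sum_{l=1}^m\sum_{\|\mathbf t\|_1=k}(E_D\,z_lC_{\mathbf t})^2 .
$$
Here $\beta_1=\beta_2=0$ and $\lambda_2=3\beta_3$ (Tang and Xu, 2014). A minimum $\beta$-aberration design minimizes $\beta_3,\beta_4,\ldots$ in turn.

Call an arbitrary design *clean* if
$$
\sum_{i=1}^n x_{ij}x_{ik}x_{il}=0\quad\text{for all }j,k,l,\text{ not necessarily distinct.}\tag{2.1}
$$
For three levels, $x^3=x$, so (2.1) says that the linear contrasts are orthogonal to the mean and to all second-order contrasts. An orthogonal array is clean exactly when $\lambda_2=0$. If a clean $OA(n,s^m,2)$ exists, then the optimal designs under both criteria are clean, and they minimize $\lambda_3$ and $\beta_4$, respectively, among clean arrays.

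Delete from $D$ all center runs $\mathbf 0$, and then delete pairs $\{\mathbf x,-\mathbf x\}$ until none is left. The remaining runs form the *unpaired part* $U$. Write $u$ for their number, counted with multiplicity. The design is mirror-symmetric if and only if $u=0$, and it is clean if and only if $U$ is clean.

**Table 1.** A clean 12-run design with no mirror pairs.

| Run | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $X_1$ | 1 | 1 | −1 | −1 | 0 | 0 | −1 | −1 | 1 | 1 | 0 | 0 |
| $X_2$ | −1 | −1 | 0 | 0 | 1 | 1 | 1 | 1 | 0 | 0 | −1 | −1 |
| $X_3$ | 1 | −1 | 1 | −1 | 1 | −1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $X_4$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | −1 | 1 | −1 | 1 | −1 |

**Example 2.1.** The design in Table 1 satisfies (2.1), has $u=12$ and has rank 4. It spends three runs on each dimension, whereas a mirror pair spends two. It is not an orthogonal array, but its column space will be the building block in Section 4.

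As in the moment method of Xu (2003), we pass from columns to runs. For any design, define
$$
r_{ii'}=\frac1m\sum_{j=1}^m z_{ij}z_{i'j},\qquad
\kappa(D)=\frac1n\sum_{i,i'=1}^n r_{ii'}^4 .
$$

**Lemma 2.1.** *Every $OA(n,s^m,2)$ satisfies*
$$
\lambda_3=\frac{m^4}{6n}\,\kappa(D)+O(m^2),\qquad 0\le4\beta_4-\lambda_3\le m^2,
$$
*where the implied constant is absolute.*

Thus, when $n=o(m^2)$, both criteria are governed to leading order by $\kappa$.

## 3. Connection between zero contamination and mirror symmetry for three-level designs

Condition (2.1) says that the tensors $\mathbf x_i^{\otimes3}$ sum to zero. The splitting theorem of Lovitz and Petrov (2023) implies that a minimal relation of this kind among vectors of rank $k$ has at least $3k-1$ terms. That theorem is closely related to Kneser's theorem for products of codes (Mirandola and Zémor, 2015).

Over the real numbers the bound $3k-1$ is attained, for example by the vertices of a regular pentagon. To improve it for three-level designs, we work over the field $\mathbb F_3$.

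**Proposition 3.1.** *Let $R$ be a finite set of nonzero, pairwise nonproportional vectors over $\mathbb F_3$. If $\sum_{v\in R}v^{\otimes3}=0$, then $|R|\ge3\operatorname{rank}R$.*

Reducing a design matrix modulo 3 can lower its rank. We avoid this by reducing the lattice of all integer vectors in its column space, which gives the following result.

**Theorem 3.1.** *The unpaired part of every clean three-level design satisfies*
$$
\operatorname{rank}U\le u/3 .
$$
*Moreover, either $u=0$ or $u\ge12$.*

Example 2.1 attains both bounds. Block-diagonal copies of it attain the first bound for every $u$ divisible by 12.

A design with few runs per factor therefore has little room for unpaired runs. To make this precise we compare the rank of $U$ with its total leverage. Cheng and Yu (2026) use such a comparison for spherical designs.

**Theorem 3.2.** *Let $D$ be a clean three-level design with design matrix $X$ of rank $m$ and with $n_0$ center runs.*

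*(a) We have $u\le3(n-n_0-2m)$. In particular, $D$ is mirror-symmetric if $n-n_0\le2m+3$.*

*(b) Suppose that $X^TX$ is a multiple of the identity and that all noncenter runs have the same number of zeros. If $n-n_0<3m$, then $D$ is mirror-symmetric.*

*(c) Suppose that $D$ is an $OA(n,3^m,2)$ with $n<3m$. Then*
$$
u\le\frac{9nm}{2(3m-n)^2}.\tag{3.1}
$$
*In particular, $D$ is mirror-symmetric if $n\le2.1m$.*

The right side of (3.1) depends only on $n/m$. For example, an orthogonal array with $\lambda_2=0$ and $n\le2.5m$ has at most 45 unpaired runs, however large it is.

## 4. Comparison with mirror-symmetric designs

Each run contributes to $\kappa$ through its inner product with itself. A paired run makes the same contribution a second time, through its mirror image. This is the source of the second bound below.

**Lemma 4.1.** *Every clean $OA(n,s^m,2)$ satisfies*
$$
\kappa(D)\ge\frac{n}{n-m}\qquad\text{and}\qquad
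\kappa(D)\ge2-\frac un-\frac6{\sqrt m}.
$$

For upper bounds it is enough to construct designs with the largest required number of factors, because of the next lemma.

**Lemma 4.2.** *Let the columns of an $n$-run design $D$ be divided into $M$ groups of equal size. Let $D'$ consist of $M'$ groups chosen uniformly at random. Then, for an absolute constant $C_0$,*
$$
\{\mathbb E\,\kappa(D')\}^{1/4}\le\kappa(D)^{1/4}+C_0\,(n/M'^2)^{1/4}.
$$

The following constructions are exact orthogonal arrays. Only their number of factors and their value of $\kappa$ are described asymptotically.

**Proposition 4.1.** *Fix $a\ge3$, and let $n=2^a3^e$ with $e\to\infty$. There exist*

*(a) mirror-symmetric $OA(n,3^m,2)$ with $m=(4/9-o(1))n$ and $\kappa\le2+o(1)$;*

*(b) clean $OA(n,3^m,2)$ with $m=(1/3-o(1))n$ and $\kappa\le57/32+o(1)$.*

To avoid divisibility conditions, we regard $n$ as a budget. Define
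$$
\rho_s(n,m)=\frac{6n}{m^4}\min\lambda_3 ,
$$
where the minimum is over all clean $s$-level orthogonal arrays with $m$ factors and at most $n$ runs. Let $\rho_s^{\rm mir}(n,m)$ be the same quantity with the minimum restricted to mirror-symmetric arrays. Our main result is the following.

**Theorem 4.1.** *Let $m\to\infty$ and $n/m\to c$, where $9/4<c<\infty$. Then $\rho_3^{\rm mir}(n,m)\to2$, and:*

*(a) if $c<3$, then $\rho_3(n,m)\to2$;*

*(b) if $c>3$, then*
$$
\frac c{c-1}\le\liminf\rho_3(n,m)\le\limsup\rho_3(n,m)\le\frac{57}{32}.
$$

*If $n$ runs through powers of 3 and $m\le(n-1)/2$, then $\rho_3$ and $\rho_3^{\rm mir}$ also tend to 2 for $2\le c\le9/4$.*

The optimum is therefore discontinuous at three runs per factor. The saving in (b) does not shrink as $c$ decreases to 3. The structure of the optimal designs changes just as abruptly, as a comparison of (3.1) with the next statement shows.

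**Corollary 4.1.** *Fix $a\ge3$ and $\epsilon>0$. Let $n=2^a3^e\to\infty$, with $n\ge(3+\epsilon)m$ and $n=o(m^2)$. Then every minimum contamination $OA(n,3^m,2)$, and every minimum $\beta$-aberration $OA(n,3^m,2)$, has at least $(7/32-o(1))n$ unpaired runs.*

With more runs per factor, we can determine the optimum for any number of levels.

**Theorem 4.2.** *Fix $s\ge3$. If $n/m\to\infty$ and $n/m^2\to0$, then*
$$
\rho_s(n,m)\to1\qquad\text{and}\qquad\rho_s^{\rm mir}(n,m)\to2 .
$$
*In any array attaining $\rho_s(n,m)$, all but $o(n)$ runs are unpaired.*

**Remark 4.1.** By Lemma 2.1, both theorems remain true with $24n\beta_4/m^4$ in place of $6n\lambda_3/m^4$. The lemma also bounds the disagreement between the two criteria. Suppose that a clean $OA(n,s^m,2)$ exists, and let $D_\beta$ and $D_\lambda$ be optimal under the two criteria. Then
$$
\lambda_3(D_\beta)\le4\beta_4(D_\beta)\le4\beta_4(D_\lambda)\le\lambda_3(D_\lambda)+m^2 .
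$$
Using $\beta$-aberration in place of contamination thus costs at most $m^2$ in $\lambda_3$. Imposing mirror symmetry above the threshold costs an amount of the larger order $m^4/n$.

## 5. Concluding remarks

For three-level arrays with many factors and fewer than three runs per factor, mirror symmetry is essentially the only way to remove second-order contamination. Above that ratio, a search confined to mirror-symmetric designs misses the optimum by a fixed proportion. The loss approaches a factor of two when $m\ll n\ll m^2$. The better designs necessarily have some contamination of even order four or higher, but both criteria give that lower priority than the third order.

Several questions remain. We have not determined the limit of $\rho_3$ for finite $c\ge3$, and we do not claim that $57/32$ is the best constant just above the threshold. For $2\le c\le9/4$ the lower bound 2 holds for all run sizes, but we have matched it only for powers of 3. Finally, the results of Section 3 hold at every size, while the comparisons of Section 4 are asymptotic. It would be useful to know how small a design can be and still show a substantial saving.

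## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

On the levels, $c_1^2\le3$. By symmetry, $c_1^2=1+\theta c_2$ for a constant $\theta$. The mean of $c_1^4$ is $1+\theta^2$, so $\theta^2\le2$. For $s=3$ we have $\theta^2=1/2$. Put
$$
P=\sum_{j<k<l<h}(E_Dz_jz_kz_lz_h)^2,\qquad
Q=\sum_{k<l}\ \sum_{j\ne k,l}\{E_D\,c_2(x_j)z_kz_l\}^2 .
$$
By strength two, a function of at most two factors has the same average as on the full factorial. Hence $\beta_4=P+Q$.

In $\lambda_3$, the contrasts $z_jz_kz_h$ contribute $4P$ from $l\notin\{j,k,h\}$ and $\theta^2Q$ from $l\in\{j,k,h\}$. The contrasts $c_2(x_j)z_k$ contribute $2Q$. The contrasts $c_3(x_j)$, when they exist, contribute nothing. Therefore
$$
\lambda_3=4P+(2+\theta^2)Q .
$$
The columns $c_2(x_j)$ are orthonormal under $E_D$, and $E_D(z_kz_l)^2=1$. Bessel's inequality gives $Q\le m(m-1)/2$. Since $4\beta_4-\lambda_3=(2-\theta^2)Q$, the second assertion follows.

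Expanding $r_{ii'}^4$ and sorting the index tuples by their repetitions gives
$$
\frac{m^4}{n}\kappa=\sum_{j,k,l,h}(E_Dz_jz_kz_lz_h)^2
=24P+12\theta^2Q+3m(m-1)+m(1+\theta^2)^2 .
$$
The right side is $6\lambda_3+O(m^2)$. ∎

For later use, note that $r_{ii}-1=(\theta/m)\sum_jc_2(x_{ij})$. Every orthogonal array therefore satisfies
$$
\sum_ir_{ii}=n,\qquad\sum_i(r_{ii}-1)^2=\frac{n\theta^2}m,\qquad\sum_{i,i'}r_{ii'}^2=\frac{n^2}m.\tag{A.1}
$$
The last identity comes from the orthogonality of the linear contrasts. As $|r_{ii'}|\le3$, it implies
$$
\kappa\le9n/m.\tag{A.2}
$$

### A.2. Proof of Proposition 3.1

A family of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in zero. We use the following result, which is Theorem 4 in the arXiv version of Lovitz and Petrov (2023).

**Splitting theorem.** *Let $p\ge2$. Over any field, a connected family of at least two nonzero tensors $v_{i1}\otimes\cdots\otimes v_{ip}$ spans a space of dimension at least $1+\sum_{j=1}^p(d_j-1)$, where $d_j=\operatorname{rank}\{v_{ij}\}_i$.*

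Every family is a disjoint union of connected components with independent spans. If the family sums to zero, so does each component. A nonempty family with sum zero is linearly dependent. Hence a connected family of threefold product tensors with sum zero has size at least
$$
d_1+d_2+d_3-1.\tag{A.3}
$$

Let $R$ be a counterexample of least size, and let $k$ be its rank. Then:

$(*)$ *No nonempty proper subset $T$ of $R$ has $\sum_{v\in T}v^{\otimes3}=0$.*

Indeed, otherwise the proposition would apply to $T$ and to $R\setminus T$, and hence to $R$ by subadditivity of rank.

So $\{v^{\otimes3}\}$ is connected, and (A.3) gives $|R|=3k-1$. Spaces of dimension 1 and 2 over $\mathbb F_3$ contain only 1 and 4 directions, so $k\ge3$. Let $L$ be the $k$-dimensional space of linear forms, regarded as functions on $R$.

*Step 1: if $f:R\to\mathbb F_3$ satisfies $\sum_Rfgh=0$ for all $g,h\in L$, then $f\in L$.*

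The family $\{v\otimes v\}$ is connected, because a separation of it would also separate $\{v^{\otimes3}\}$. By the splitting theorem, its span has dimension at least $2k-1$. This is also the dimension of the span of the products $gh$. The functions $f$ in question therefore form a space of dimension at most $|R|-(2k-1)=k$. This space contains $L$, so it equals $L$.

*Step 2: $L$ contains two nonzero functions with product zero.*

The average support size of a nonzero member of $L$ is
$$
(3k-1)\frac{2\cdot3^{k-1}}{3^k-1},
$$
which is less than $2k$ because $3^k>3k$. Choose $f\ne0$ in $L$ with support $S$ of size less than $2k$. The bilinear form $\sum_Sfgh$ on functions $g,h:S\to\mathbb F_3$ is nondegenerate, and it vanishes on $L|_S$. Thus $\dim L|_S\le|S|/2<k$. Some nonzero member of $L$ therefore vanishes on $S$.

*Step 3: $R$ has two parts whose spans meet in dimension at most one.*

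Put
$$
A=\{g\in L:gf=0\},\qquad A'=\{h\in L:hA=0\}.
$$
Both spaces are nonzero. Since $f\in A'$, we also have $A=\{g\in L:gA'=0\}$.

Let $Z$ and $Z'$ be the unions of the supports of the members of $A$ and $A'$. These sets are disjoint. The members of $L$ vanishing on $Z$ form $A'$, and those vanishing on $Z'$ form $A$. With $\alpha=\dim A$, $\alpha'=\dim A'$ and $\delta=k-\alpha-\alpha'$, it follows that
$$
\operatorname{rank}Z=\alpha+\delta,\qquad\operatorname{rank}Z'=\alpha'+\delta .
$$

For $v\in Z$, let $\bar v$ be the nonzero functional $g\mapsto g(v)$ on $A$. Members of $A$ vanish outside $Z$, so
$$
\sum_{v\in Z}\bar v\otimes v\otimes v=0 .
$$
Let $Z_1,Z_2,\ldots$ index the connected components of this family. Each component sums to zero. By Step 1, $g\mathbf 1_{Z_i}\in L$ for every $g\in A$.

Let $A_i$ consist of all members of $L$ supported in $Z_i$. These vanish on $Z'$, so they lie in $A$. Hence $A=\bigoplus_iA_i$. Put
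$$
\alpha_i=\dim A_i\ge1,\qquad\delta_i=\operatorname{rank}Z_i-\alpha_i .
$$
The functionals $\bar v$ with $v\in Z_i$ have rank $\alpha_i$, so (A.3) gives
$$
|Z_i|\ge3\alpha_i+2\delta_i-1 .
$$
Also $\operatorname{rank}(R\setminus Z_i)=k-\alpha_i$. Therefore
$$
\delta_i=\dim\{\operatorname{span}Z_i\cap\operatorname{span}(R\setminus Z_i)\},\qquad
\sum_i\delta_i\ge\operatorname{rank}Z-\alpha=\delta .
$$

If every $\delta_i\ge2$, then $2\delta_i-1\ge3\delta_i/2$, and so $|Z|\ge3\alpha+3\delta/2$. If the same held for the components of $Z'$, we would get $|R|\ge3(\alpha+\alpha'+\delta)=3k$, which is false. After interchanging $Z$ and $Z'$ if necessary, some $T=Z_i$ has $\delta_i\le1$.

*Step 4: the contradiction.*

Let $T'=R\setminus T$, which contains $Z'$, and let $W=\operatorname{span}T\cap\operatorname{span}T'$. The tensor
$$
\sum_{v\in T}v^{\otimes3}=-\sum_{v\in T'}v^{\otimes3}
$$
lies in $(\operatorname{span}T)^{\otimes3}\cap(\operatorname{span}T')^{\otimes3}=W^{\otimes3}$. It is nonzero by $(*)$. So $\dim W=1$, and the tensor equals $w^{\otimes3}$ for one of the two nonzero vectors $w\in W$.

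The ranks $k_1,k_2$ of $T,T'$ satisfy $k_1+k_2=k+1$. We have $k_1=\alpha_i+1\ge2$. Since $A'$ vanishes on $T$, we have $k_1\le k-1$, and so $k_2\ge2$.

We claim that $|T|\ge3k_1-1$. There are three cases.

- If $w\in T$, then $T\setminus\{w\}$ violates $(*)$.
- If $-w\in T$, replace it by $w$. The sum of cubes becomes $3w^{\otimes3}=0$, and minimality of $R$ gives $|T|\ge3k_1$.
- Otherwise, $T\cup\{-w\}$ has rank $k_1$ and sum of cubes zero. It is smaller than $R$ because $|T'|\ge2$. Hence $|T|+1\ge3k_1$.

The same argument, with $-w$ in place of $w$, gives $|T'|\ge3k_2-1$. Thus $|R|\ge3k+1$, a contradiction. ∎

### A.3. Proof of Theorem 3.1

Assume $u>0$. Regard $U$ as a matrix, with real column space $L$ of dimension $k$. Let the columns of the $u\times k$ matrix $G$ be a basis of the lattice $L\cap\mathbb Z^u$. The quotient of $\mathbb Z^u$ by this lattice is torsion-free, so the basis extends to a basis of $\mathbb Z^u$. Hence $G$ has rank $k$ modulo 3.

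Let $v_1,\ldots,v_u$ be the rows of $G$ modulo 3. Condition (2.1) extends by linearity to any three members of $L$, so $\sum_iv_i^{\otimes3}=0$. Equal runs give equal rows of $G$. Also $U=GB$ for an integer matrix $B$, so $v_iB$ is the $i$th run modulo 3. As $U$ has no center run and no mirror pair, distinct runs give nonzero, nonproportional vectors.

For each distinct run, with vector $v$ and multiplicity $\mu$, put $v$ into a set $R$ if $\mu\equiv1$, and put $-v$ into $R$ if $\mu\equiv2\pmod3$. Let $b$ be the number of distinct runs with $\mu\equiv0\pmod 3$. Proposition 3.1 applies to $R$, and
$$
u\ge|R|+3b\ge3(\operatorname{rank}R+b)\ge3k .
$$

It remains to show that $u\ge12$ when $k\le3$. Keep $k$ columns spanning $L$, and add zero columns to make three. This creates no center run or mirror pair. For $\mathbf x\in\{-1,0,1\}^3$, let $\nu(\mathbf x)$ be the multiplicity of $\mathbf x$ minus that of $-\mathbf x$. Then $u=\frac12\sum|\nu(\mathbf x)|$.

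The function $\nu$ is odd and is orthogonal to all contrasts of order 1 or 3. With $q(x)=3x^2-2$, it therefore has the form
$$
\nu=a_1x_1q(x_2)q(x_3)+a_2q(x_1)x_2q(x_3)+a_3q(x_1)q(x_2)x_3 .
$$
After permuting and reversing factors, we may assume $a_1\ge a_2\ge a_3\ge0$. Summing over the points with one, two and three nonzero coordinates gives
$$
u\ge4(a_1+a_2+a_3)+(8a_1+4a_2)+4a_1\ge16a_1+8a_2 .
$$
The values $a_1\pm a_2\pm a_3$ of $\nu$ are integers. If $a_2=0$, then $a_1\ge1$ and $u\ge16$. If $a_2>0$, then $a_1\ge a_2\ge1/2$ and $u\ge12$. ∎

### A.4. Proof of Theorem 3.2

Each mirror pair adds at most one to the rank. Hence $m\le(n-n_0-u)/2+u/3$, which is the inequality in (a). If $n-n_0\le2m+3$, it gives $u\le9$, and so $u=0$.

Let $H=X(X^TX)^{-1}X^T$. Its principal submatrix on $U$ has eigenvalues in $[0,1]$ and has the same rank as $U$. Therefore
$$
\sum_{i\in U}H_{ii}\le u/3.\tag{A.4}
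$$
In (b), every noncenter run has $H_{ii}=m/(n-n_0)>1/3$, which forces $u=0$.

In (c), $H_{ii}=mr_{ii}/n$. By (A.4), the Cauchy–Schwarz inequality and (A.1),
$$
u\Big(1-\frac n{3m}\Big)\le\sum_{i\in U}(1-r_{ii})\le\Big(\frac{un}{2m}\Big)^{1/2}.
$$
This gives (3.1). The bound increases with $n/m$ and is less than 12 at $n/m=2.1$. ∎

### A.5. Proofs of Lemmas 4.1 and 4.2

By (A.1) and convexity, $\sum_ir_{ii}^p\ge n$ for $p=2,3,4$. For a clean design, $\sum_{i,i'}r_{ii'}^3=0$. Hence
$$
\sum_{i\ne i'}r_{ii'}^3\le-n,\qquad\sum_{i\ne i'}r_{ii'}^2\le\frac{n(n-m)}m .
$$
The Cauchy–Schwarz inequality gives $\sum_{i\ne i'}r_{ii'}^4\ge nm/(n-m)$. Adding the diagonal terms proves the first bound of Lemma 4.1.

If $i'$ is the mirror partner of $i$, then $r_{ii'}=-r_{ii}$. Center runs have $r_{ii}=0$. Using $r^4\ge1+4(r-1)$, and then (A.1), we obtain
$$
\kappa\ge1+\frac1n\sum_{i\notin U}r_{ii}^4
\ge2-\frac un-\frac4n\sum_i|r_{ii}-1|
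\ge2-\frac un-\frac{4|\theta|}{\sqrt m}.
$$
Since $4|\theta|<6$, the second bound follows.

For Lemma 4.2, the inner product $r'_{ii'}$ in $D'$ is the mean of a sample of size $M'$. The sample is drawn without replacement from numbers in $[-3,3]$ with mean $r_{ii'}$. The inequality of Hoeffding (1963) gives
$$
\Pr(|r'_{ii'}-r_{ii'}|\ge y)\le2\exp(-M'y^2/18).
$$
Thus $\mathbb E(r'_{ii'}-r_{ii'})^4\le C_0^4/M'^2$. Sum over $i,i'$, divide by $n$, and apply Minkowski's inequality. ∎

### A.6. Proof of Proposition 4.1

Identify the levels $-1,0,1$ with the elements of $\mathbb F_3$. Negation has the same meaning in both settings. Columns will be defined by formulas in $\mathbb F_3$, while moments are computed over the reals.

A *difference matrix of order $K$* is a $K\times K$ matrix $(d_{kj})$ over $\mathbb F_3$ in which the difference of any two columns takes each value equally often. Such matrices exist for $K=3$ and $K=6$. Kronecker sums then give all orders $6^i3^j$. See Bose and Bush (1952) and Hedayat, Sloane and Stufken (1999, Chapter 6). The tripling steps below adapt the classical development of a difference matrix.

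Call a design *paired* if some involution of its runs without fixed points negates every column. The runs of a paired design can be labeled $(k,\varepsilon)$, with $\varepsilon=\pm1$, so that the involution changes the sign of $\varepsilon$.

A *block* with $N$ runs and $M$ classes is a clean design with $3M$ columns $x_{j,y}$, where $1\le j\le M$ indexes the class and $y\in\mathbb F_3$, such that:

- **(B1)** two columns of different classes contain all nine pairs of levels equally often;
- **(B2)** two columns of the same class contain each of the six pairs of unequal levels $N/6$ times.

By (B2), the three columns of a class take the three different levels in every run.

We construct blocks in Steps 1 and 2, and bound their $\kappa$ in Step 3. Steps 4 and 5 turn them into orthogonal arrays. Throughout, $N=2^{a+1}3^b$ with $b\to\infty$, and constants may depend on $a$.

*Step 1: paired blocks.*

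Take a paired block with $2K$ runs $(k,\varepsilon)$ and a difference matrix of order $K$. Replace each run by three copies $(k,\varepsilon,g)$, with $g\in\mathbb F_3$. Keep the old columns, and add $K$ new classes
$$
x_{j,y}(k,\varepsilon,g)=g+\varepsilon(d_{kj}+y).
$$
Given $(k,\varepsilon)$, each new column is uniform. It is therefore independent of each old column, and of the difference of any two new columns. That difference is uniform on $\mathbb F_3$ for different classes, and uniform on $\{\pm1\}$ within a class. So (B1) and (B2) hold.

The map $(k,\varepsilon,g)\mapsto(k,-\varepsilon,-g)$ negates all columns. The result is thus a paired block with $4K$ more runs and $K$ more classes. Start from $2\cdot6^a$ runs and no classes, and repeat. This gives a paired block with $N$ runs and $N/4-O(1)$ classes.

*Step 2: twisted blocks.*

Take the paired block of Step 1 with $N/3=4K$ runs. Label its runs $(k,\eta,\varepsilon)$, where $1\le k\le K$ and $\eta,\varepsilon=\pm1$, so that the involution changes only $\varepsilon$. For large $b$ there is a difference matrix of order $K=2^{a-1}3^{b-1}$. Triple the runs as before, but now add the $K$ classes
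$$
x_{j,y}(k,\eta,\varepsilon,g)=g+\eta(d_{kj}+y).
$$
Conditions (B1) and (B2) hold for the same reasons. There are $N$ runs and $N/6-O(1)$ classes.

To check that this design is clean, fix $k$ and put $h=\eta g$. On the 12 runs $(\eta,\varepsilon,h)$, the old and new columns have the respective real forms
$$
\varepsilon\,\phi(\eta)\qquad\text{and}\qquad\eta\,\psi(h),\quad\text{where }\sum_h\psi(h)=0.\tag{A.5}
$$
Consider a product of three such functions. With one or three old factors, it sums to zero over $\varepsilon$. With two old factors, it sums to zero over $h$. With none, it sums to zero over $\eta$. So the design is a block. The functions (A.5) span the column space of Table 1.

*Step 3: the value of $\kappa$ on a block.*

In a block, the three standardized columns of a class have squared length $N$ and mutual inner products $-N/2$. The sum of their outer products is $3N/2$ times the projection onto their plane. By (B1), the planes of different classes are orthogonal. Hence
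$$
(r_{ii'})=\frac N{2M}\,\Pi ,
$$
where $\Pi$ is the orthogonal projection onto the column space.

Let $\Pi^*$ be the projection onto any larger space. Then $\Pi^*-\Pi$ is positive semidefinite. By the Schur product theorem, so is the difference of the entrywise fourth powers of $\Pi^*$ and $\Pi$. Thus
$$
\sum_{i,i'}\Pi_{ii'}^4\le\sum_{i,i'}(\Pi^*_{ii'})^4 .
$$

For a paired block, take the space of all functions negated by the involution. Each row of $2\Pi^*$ has nonzero entries $1$ and $-1$. The block of Step 1 therefore has
$$
\kappa\le2\Big(\frac N{4M}\Big)^4=2+o(1).\tag{A.6}
$$

For the twisted block, take the direct sum over $k$ of the spaces spanned by (A.5). Within one set of 12 runs, the entries of $3\Pi^*$ are
$$
\tfrac12\,\varepsilon\varepsilon'\,\mathbf 1_{\eta=\eta'}+\tfrac34\,\eta\eta'\big(\mathbf 1_{h=h'}-\tfrac13\big).
$$
In each row, $1$ and $0$ occur once, $1/4$ occurs six times, and $-3/4$ and $-1/2$ occur twice each. Their fourth powers sum to
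$$
1+\frac{6+162+32}{256}=\frac{57}{32}.
$$
The twisted block therefore has
$$
\kappa\le\frac{57}{32}\Big(\frac N{6M}\Big)^4=\frac{57}{32}+o(1).\tag{A.7}
$$

*Step 4: a paired orthogonal array with $N/2$ runs and $2N/9-O(1)$ factors.*

The parallel classes of the affine plane of order $q$ give $q^2$ words of length $q+1$ over $q$ symbols, any two of which agree in exactly one position. In the 64 words for $q=8$, replace the eight symbols by eight of the words for $q=3$. This gives 64 ternary words of length 36, any two of which agree in $4+8=12$ positions.

Use these words as columns, and form the Kronecker sum with a difference matrix of order $K/36$, where $K=36\cdot6^{a-3}3^i$. The result is a $K\times(16K/9)$ matrix $(f_{kj})$ in which any two columns agree in exactly $K/3$ rows.

Given a paired orthogonal array with $2K$ runs $(k,\varepsilon)$, triple its runs and add the columns $g+\varepsilon f_{kj}$. The difference $\varepsilon(f_{kj}-f_{kj'})$ is zero with probability $1/3$ and is symmetric under negation, so it is uniform. As in Step 1, we obtain a paired orthogonal array. It has $4K$ more runs and $16K/9$ more factors.

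Start from $72\cdot6^{a-3}=2^a3^{a-1}$ runs and no factors. Repetition gives the required array with $N/2=2^a3^b$ runs.

*Step 5: from a block to an orthogonal array.*

Let $B$ be a block with $N$ runs and $M$ classes. Let $F$ be a paired $OA(N/2,3^M,2)$. Choose one vector $v$ from each pair $\{\pm v\}$ of nonzero vectors in $\mathbb F_3^d$. Define a design $D$ with columns $(j,w)$, where $1\le j\le M$ and $w\in\mathbb F_3^d$, as follows.

- For each chosen $v$, take a copy of the runs of $B$. On this copy, column $(j,w)$ is $x_{j,\,v\cdot w}$.
- Add the runs of $F$. On these runs, column $(j,w)$ is column $j$ of $F$.

Then $D$ has $n=3^dN/2$ runs and $m=3^dM$ factors. Every part is clean, so $D$ is clean. If $B$ is paired, then $D$ is mirror-symmetric.

Columns with different $j$ are balanced against each other in every part. Now consider columns $(j,w)$ and $(j,w')$ with $w\ne w'$. They coincide on $F$, and on the $(3^{d-1}-1)/2$ copies of $B$ with $v\cdot(w-w')=0$. These parts contain $n/3$ runs, divided equally among the three pairs of equal levels. By (B2), the other $2n/3$ runs are divided equally among the six pairs of unequal levels. Hence $D$ is an orthogonal array.

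Runs in different parts are orthogonal. Indeed, each class sums to zero in every run of $B$. As $w$ varies, $v\cdot w$ is uniform on $\mathbb F_3$, and $(v\cdot w,v'\cdot w)$ is uniform on $\mathbb F_3^2$ for different chosen vectors $v,v'$. Within a part, the values $r_{ii'}$ are those of $B$ or of $F$. Therefore
$$
\kappa(D)=(1-3^{-d})\kappa(B)+3^{-d}\kappa(F).\tag{A.8}
$$

Finally, write $e=b+d$ with $b,d\to\infty$.

For (b), let $B$ be the twisted block, so that $M=N/6-O(1)$.

For (a), let $M=2N/9-O(1)$ be the number of factors in Step 4. By Lemma 4.2 and (A.6), we can select $M$ classes of the paired block of Step 1 to form a paired block $B$ with $\kappa(B)\le2+o(1)$.

In both cases, let $F$ consist of $M$ columns of the array in Step 4. By (A.2), $\kappa(F)$ is bounded. Since $m/n=2M/N$, the proposition follows from (A.7) and (A.8). ∎

### A.7. Proofs of Theorem 4.1 and Corollary 4.1

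For an array with $n'\le n$ runs, Lemma 2.1 gives
$$
\frac{6n}{m^4}\lambda_3=\frac n{n'}\,\kappa+O(n/m^2).\tag{A.9}
$$

*Lower bounds.* Lemma 4.1 gives $\liminf\rho_3^{\rm mir}\ge2$ and $\liminf\rho_3\ge c/(c-1)$. If $c<3$, then Theorem 3.2(c) gives $u=O(1)$, uniformly over the competing arrays. Since $n'>m\to\infty$, Lemma 4.1 then gives $\liminf\rho_3\ge2$.

*Upper bounds.* Fix $\epsilon>0$. Since $\log_32$ is irrational, there is a finite set of integers $a\ge3$ with the following property: every large $n$ admits a number $n'=2^a3^e$ in $[n/(1+\epsilon),n]$ with $a$ in this set.

Suppose that $c>9/4$ and $\epsilon$ is small. The array of Proposition 4.1(a) with $n'$ runs then has at least $m$ columns for large $n$. By Lemma 4.2, some $m$ of them form an array with $\kappa\le2+o(1)$. Hence $\limsup\rho_3^{\rm mir}\le2(1+\epsilon)$.

If $c>3$, the same argument with Proposition 4.1(b) gives $\limsup\rho_3\le(57/32)(1+\epsilon)$. Let $\epsilon\to0$, and note that $\rho_3\le\rho_3^{\rm mir}$.

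For $n=3^e$, use the saturated regular array. Its runs are the vectors $v\in\mathbb F_3^e$, its columns are the nonzero vectors $w$ up to sign, and its entries are $v\cdot w$. It is mirror-symmetric. We have $r_{vv'}=0$ unless $v'=\pm v\ne0$, and in that case $r_{vv'}=\pm n/(n-1)$. So $\kappa\to2$, and Lemma 4.2 completes the proof of the theorem.

For the corollary, Proposition 4.1(b) and Lemma 4.2 give a clean $OA(n,3^m,2)$ with $\kappa\le57/32+o(1)$. An optimal array under either criterion is therefore clean. By Lemma 2.1, it satisfies the same bound on $\kappa$. Lemma 4.1 now gives $u/n\ge7/32-o(1)$. ∎

### A.8. Proof of Theorem 4.2

The lower bounds follow from Lemma 4.1 and (A.9). For the upper bounds, we multiply an $s$-level array by signs taken from a two-level array. This is a randomized form of the Kronecker construction of Bingham, Sitter and Tang (2009).

*The $s$-level array.* We use the classical generalized conference matrix. Let $q\equiv1\pmod s$ be prime, and let $\chi:\mathbb F_q^*\to\mathbb Z_s$ be a surjective homomorphism. Identify $\mathbb Z_s$ with the levels in any fixed way.

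Index the runs by $(v,g,h)\in(\mathbb F_q\cup\{\infty\})\times\mathbb Z_s^2$, and the columns by $w\in\mathbb F_q$. The entry is $g$ if $v=\infty$, is $g+h$ if $v=w$, and is $g+\chi(v-w)$ otherwise.

For $w\ne w'$, the ratio $(v-w)/(v-w')$ takes each nonzero value once as $v$ ranges over the points other than $w,w'$. The difference of the two columns is thus uniform on those runs. For $v\in\{w,w'\}$, it is uniform because of $h$. Since $g$ is free, we obtain an $OA(n_1,s^q,2)$ with $n_1=s^2(q+1)$. Call it $Y$. By (A.2), $\kappa(Y)\le18s^2$.

*The product.* Fix a $\pm1$ array $V$ of strength three, with $n_2$ runs and $k$ columns. Define $\kappa(V)$ from its $\pm1$ entries. Take the largest admissible $q$ with $n_1n_2\le n$. By the prime number theorem for arithmetic progressions, $n_1n_2\sim n$, and so $q/m\to\infty$.

Put $p=\lceil m/k\rceil$, and choose $k$ disjoint groups $Y_1,\ldots,Y_k$ of $p$ columns of $Y$ uniformly at random. Choose independent uniform signs $\sigma_{il}$, one for each run $i$ of $Y$ and each group $l$. For each run $i$ of $Y$ and each run $\mathbf v$ of $V$, form a run of $D$ by multiplying the entries of run $i$ in group $l$ by $\sigma_{il}v_l$.

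For fixed $i$, the signs $\sigma_{il}v_l$ form an array of strength three as $\mathbf v$ varies. So $D$ is clean. The joint distribution of the signs applied to two given columns does not depend on $i$. So $D$ is an $OA(n_1n_2,s^{kp},2)$.

Write $r^{(l)}_{ii'}$ for the inner products in $Y_l$. The inner product between the runs $(i,\mathbf v)$ and $(i',\mathbf v')$ of $D$ is
$$
\frac1k\sum_{l=1}^k\sigma_{il}\sigma_{i'l}\,v_lv'_l\,r^{(l)}_{ii'}.\tag{A.10}
$$
For $i=i'$ the random signs cancel. The numbers $r^{(l)}_{ii}$ are bounded, and by (A.1) they tend to 1 in mean square over $i$. As $V$ is fixed, these terms contribute $\kappa(V)+o(1)$ to $\kappa(D)$.

For $i\ne i'$, the fourth moment of (A.10) over the signs is at most
$$
\frac3{k^4}\Big\{\sum_l(r^{(l)}_{ii'})^2\Big\}^2\le\frac3{k^3}\sum_l(r^{(l)}_{ii'})^4 .
$$
Since $n_1/p^2\to0$, Lemma 4.2 gives $\mathbb E\,\kappa(Y_l)\le18s^2+o(1)$. Some choice of groups and signs therefore has
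$$
\kappa(D)\le\kappa(V)+54s^2\,\frac{n_2}{k^2}+o(1).\tag{A.11}
$$
Deleting the fewer than $k$ surplus columns does not increase $\lambda_3$. By Lemma 2.1, $\limsup\rho_s$ is at most $\kappa(V)+54s^2n_2/k^2$. If $V$ is mirror-symmetric, then so is $D$, and the same bound holds for $\rho_s^{\rm mir}$.

*The choice of $V$.* Let $S$ be a set of $k$ nonzero vectors in $\mathbb F_2^d$, no three of which sum to zero. Let $V$ have entries $(-1)^{v\cdot w}$, for $v\in\mathbb F_2^d$ and $w\in S$. Then $V$ has strength three, and
$$
\kappa(V)=\sum_v\{\hat S(v)/k\}^4,\qquad\text{where }\hat S(v)=\sum_{w\in S}(-1)^{v\cdot w}.
$$

If $S$ is the complement of a hyperplane, then $V$ is mirror-symmetric, with $n_2=2k$ and $\kappa(V)=2$. Letting $k\to\infty$ gives $\limsup\rho_s^{\rm mir}\le2$.

For the unrestricted bound we use the triangle-free Cayley graphs of Alon (1994). For every $j\ge2$ not divisible by 3, they provide a set $S$ as above with
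$$
d=3j,\qquad k=2^{j-1}(2^{j-1}-1),\qquad|\hat S(v)|=O(2^j)\ \text{ for all }v\ne0 .
$$
Then $\kappa(V)=1+O(2^{-j})$ and $n_2/k^2=O(2^{-j})$. Letting $j\to\infty$ gives $\limsup\rho_s\le1$.

By (A.9), an array attaining $\rho_s$ has $\kappa\to1$. The assertion about its unpaired runs now follows from Lemma 4.1. ∎

## References

Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.* **1** R12.

Bingham, D., Sitter, R. R. and Tang, B. (2009). Orthogonal and nearly orthogonal designs for computer experiments. *Biometrika* **96** 51–65.

Bose, R. C. and Bush, K. A. (1952). Orthogonal arrays of strength two and three. *Ann. Math. Statist.* **23** 508–524.

Butler, N. A. (2007). Results for two-level fractional factorial designs of resolution IV or more. *J. Statist. Plann. Inference* **137** 317–323.

Chen, H. H. and Cheng, C.-S. (2006). Doubling and projection: A method of constructing two-level designs of resolution IV. *Ann. Statist.* **34** 546–558.

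Cheng, S.-W. and Ye, K. Q. (2004). Geometric isomorphism and minimum aberration for factorial designs with quantitative factors. *Ann. Statist.* **32** 2168–2185.

Cheng, Z. and Yu, D. (2026). Classification of 24-point spherical 5-designs on $\mathbb S^3$. arXiv:2612.03094.

Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). *Orthogonal Arrays: Theory and Applications*. Springer, New York.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Jones, B. and Nachtsheim, C. J. (2011). A class of three-level designs for definitive screening in the presence of second-order effects. *J. Qual. Technol.* **43** 1–15.

Lejeune Herman, J. and Goos, P. (2026). Constructing large orthogonal minimally aliased response surface designs through enumeration and combination of weighing designs. arXiv:2608.04814.

Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* **11** e27. arXiv:2103.15633.

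Margolin, B. H. (1969). Results on factorial designs of resolution IV for the $2^n$ and $2^n3^m$ series. *Technometrics* **11** 431–444.

Mirandola, D. and Zémor, G. (2015). Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* **61** 4928–4937.

Núñez Ares, J. and Goos, P. (2020). Enumeration and multicriteria selection of orthogonal minimally aliased response surface designs. *Technometrics* **62** 21–36.

Tang, Y. and Xu, H. (2014). Permuting regular fractional factorial designs for screening quantitative factors. *Biometrika* **101** 333–350.

Wang, L. and Xu, H. (2022). A class of multilevel nonregular designs for studying quantitative factors. *Statist. Sinica* **32** 825–845. arXiv:1812.05202.

Xu, H. (2003). Minimum moment aberration for nonregular designs and supersaturated designs. *Statist. Sinica* **13** 691–708.

Yang, P. and Lin, C.-Y. (2014). Minimum contamination and $\beta$-aberration criteria for screening quantitative factors. arXiv:1409.1012.
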